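# Optimal Decay of the Number of Local SGD Steps in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated Averaging (FedAvg) alternates between $K$ steps of Stochastic Gradient Descent (SGD) on sampled clients and an averaging step at the server. Mills, Hu and Min proposed lowering $K$ during training at a fixed learning rate, and bounded the resulting gradient norm for strongly-convex objectives. For given numbers of rounds and steps, however, their bound is smallest when $K$ is constant. We prove a bound for the final model that holds for every schedule and depends on the order of the rounds. It shows that geometric decay of $K$ improves all three round-dependent terms in the best known squared-gradient guarantee for FedAvg by the condition number $\kappa$, up to logarithms. A matching lower bound shows that geometric decay is optimal among all schedules at a given learning rate, again up to logarithms. Fixed $K$ and cube-root decay provably lose the factor $\kappa$, even with a tuned learning rate. No uniform bound on gradients or on client dissimilarity is assumed.

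**Index Terms**—Federated Learning, Local SGD, Communication Efficiency, Lower Bounds.

## 1 Introduction

Federated Learning (FL) fits a single model to data that stays on client devices. Its standard algorithm is FedAvg [1], in which the selected clients each take $K$ SGD steps before their models are averaged. Three features of FL govern the choice of $K$:

- *Costly rounds:* each average requires an upload and a download, which favours a large $K$.
- *Heterogeneous data:* local models drift towards different minimisers, so a large $K$ biases their average.
- *Partial participation:* only $N$ clients take part in a round, and a large $K$ magnifies the sampling error.

Mills, Hu and Min [2] proposed a decreasing sequence $K_1,\dots,K_R$ with a fixed learning rate $\eta\le 1/(4L)$. Consider $L$-smooth, $\mu$-strongly convex clients, and let $\kappa=L/\mu$ and $T=\sum_rK_r$. Their main theorem states that

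$$
\min_t\mathbb E\|\nabla F(\bar x_t)\|^2\le\frac{2\kappa(\kappa F(x_0)-F^*)}{\eta T}+\eta\kappa L\Big[\sum_cp_c^2\sigma_c^2+6L\Gamma+\Big(8+\frac4N\Big)G^2\frac{\sum_rK_r^3}{\sum_rK_r}\Big].\tag{1}
$$

Here $\bar x_t$ is the average client model, $G$ is a gradient bound, and the other symbols are defined in Section 3. Their experiments favour decay, but (1) cannot explain why. It ignores the order of the rounds, and for given $R$ and $T$ it is minimised by equal $K_r$.

This paper determines how much decay can gain. Let $\sigma^2$ be the gradient variance and $\zeta^2$ the heterogeneity at the optimum, and write

$$
E_{\rm comp}=\frac{\kappa(\sigma^2+\zeta^2)}{NT},\qquad E_{\rm comm}=\frac{\zeta^2}{NR}+\frac{\kappa\sigma^2}{RT}+\frac{\kappa\zeta^2}{R^2}.\tag{2}
$$

The best earlier guarantee we know of for the squared gradient norm of FedAvg is $\tilde O(E_{\rm comp}+\kappa E_{\rm comm})$. Our contributions are:

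- We bound the gradient norm of the final model for every schedule and every $\eta\le1/(4L)$, without $G$ (Theorem 1). The error made in a round is discounted by the *square* of the training time that remains.
- We give a geometric schedule that attains $\tilde O(E_{\rm comp}+E_{\rm comm})$ at a fixed learning rate (Theorem 2 and Corollary 2.1).
- We prove a lower bound for all schedules, monotone or not (Theorem 3). It matches Theorem 2 up to logarithms and an exponentially decaying initial term, including when $R<\kappa$.
- We show that fixed $K$ and the cube-root schedule of [2] cannot improve on $E_{\rm comp}+\kappa E_{\rm comm}$, and derive the optimal runtime at high accuracy (Corollaries 3.2 and 3.3).

Section 2 reviews earlier work, Section 3 states the upper and lower bounds, Section 4 compares schedules, and Section 5 concludes. All proofs are in Appendix A.

## 2 Related Work

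### 2.1 Analysis of FedAvg

Li *et al.* [3] analysed FedAvg under the heterogeneity measure $\Gamma$ with bounded gradients, and (1) builds on their work. For full participation and fixed $K$, Koloskova *et al.* [4] obtained the objective error

$$
\tilde O\Big(\frac{\sigma^2}{\mu NT}+\frac{L\sigma^2}{\mu^2RT}+\frac{L\zeta^2}{\mu^2R^2}\Big)
$$

once $R$ exceeds $\kappa$ by a logarithmic factor. The term due to client sampling is $\zeta^2/(\mu NR)$ [5]. Multiplying these four terms by $2L$ gives the benchmark $E_{\rm comp}+\kappa E_{\rm comm}$.

Sharper rates are known under additional Hessian similarity [6], [7], which we do not assume. Z. Wang *et al.* [8] bound the gradient norm in terms of $\Gamma$ for nonconvex clients and fixed $K$, with a sampling term of order $1/\sqrt{NR}$. M. Wang [9] determines the worst-case fixed-point bias of a fixed local update on quadratics.

Our hard instances adapt three known devices: clients with different curvatures [5], [9], rare clients of high curvature [7], and an asymmetric piecewise quadratic [10], [11]. Here they must defeat an arbitrary sequence $K_r$.

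### 2.2 Other Algorithms

Control variates and server learning rates can suppress client-drift [5]. Our claims concern plain FedAvg, the algorithm studied in [2].

On a single machine, recursive regularisation makes gradients small by working through geometrically spaced scales [12], [13]. Geometric learning-rate decay plays a related role in least squares [14]. Our multiscale argument is in the spirit of these works. Its deterministic ingredient, Lemma 3, is a discrete form of the classical regularising estimate for gradient flows [15], [16]. We prove it with a potential of the kind used by Taylor and Bach [17].

### 2.3 Datacentre Training

Wang and Joshi [18] derived decreasing communication intervals by repeatedly minimising an upper bound. Spiridonoff *et al.* [19] and Qin *et al.* [20] recommend increasing intervals, together with a decreasing learning rate. We are not aware of earlier matching bounds on the gradient norm over all schedules of local steps.

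## 3 FedAvg with Geometrically Decaying Local Steps

### 3.1 Problem Setup

The objective is $F=\sum_cp_cf_c$, where the finitely many weights $p_c>0$ sum to one. A *schedule* is a deterministic sequence of positive integers $K_1,\dots,K_R$ with sum $T$.

In round $r$, the server draws $N$ clients independently with probabilities $p_c$. Each draw starts from $x_{r-1}$ and takes $K_r$ SGD steps of size $\eta$, using its own fresh samples. The mean of the $N$ results is $x_r$. For equal weights, our upper bounds also hold when clients are drawn without replacement.

We write $\lesssim$ and $\gtrsim$ for inequalities up to absolute constants. No attempt is made to optimise constants.

### 3.2 Runtime Model of FedAvg

We use the model of [2]. If a download and an upload together take time $w$, and one local step takes time $\beta$, the runtime is

$$
W=wR+\beta T.\tag{3}
$$

### 3.3 Convergence Analysis

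**Assumption 1:** Every $f_c$ is $L$-smooth.

**Assumption 2:** Every $f_c$ is $\mu$-strongly convex, with minimum value $f_c^*$.

**Assumption 3:** Given the past, each stochastic gradient of client $c$ is unbiased and has variance at most $\sigma_c^2$.

Let $x^*$ minimise $F$, let $F^*=F(x^*)$, and define

$$
D=\|x_0-x^*\|,\quad\sigma^2=\sum_cp_c\sigma_c^2,\quad\Gamma=F^*-\sum_cp_cf_c^*,\quad\zeta^2=\sum_cp_c\|\nabla f_c(x^*)\|^2.
$$

Assumptions 1 and 2 imply $2\mu\Gamma\le\zeta^2\le2L\Gamma$. Let $n_r=\sum_{j>r}K_j$ be the number of steps left after round $r$, and put

$$
h_r=\eta K_r,\qquad s_r=\eta n_r+\frac1L,\qquad q_r=\frac1N+\eta L(K_r-1).\tag{4}
$$

Fix $\theta=1/500$. Round $r$ is *short* if $Lh_r\le\theta$ and *long* otherwise. We measure the error it introduces by

$$
\nu_r=\begin{cases}q_rh_r(h_r\zeta^2+\eta\sigma^2)&\text{if it is short},\\ \min\{h_r,1/\mu\}(\Gamma+\eta\sigma^2)&\text{if it is long}.\end{cases}\tag{5}
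$$

Finally, let $B_0=D^2$ and $B_r=e^{-\mu h_r/4}B_{r-1}+\nu_r$.

**Theorem 1:** *Suppose Assumptions 1–3 hold and $\eta\le1/(4L)$. Take any schedule, and any $m\in\{0,\dots,R\}$ such that all rounds after $m$ are short. For $i=1,2$ set*

$$
U_i=\frac{B_m}{s_m^i}+\sum_{r>m}\frac{\nu_r}{s_{r-1}^i},\qquad V_i=L\sum_{r>m}\frac{q_rh_r^2}{s_{r-1}^i}.
$$

*Then*

$$
\mathbb E\|\nabla F(x_R)\|^2\lesssim U_2+U_1V_2\,e^{144V_1}.\tag{6}
$$

**Proof:** See Appendix A.2.

**Remark 1.1: why the order matters.** The choice $m=R$ is always allowed and gives $L^2B_R$. Like (1), it converts distance into gradient norm at the price $L^2$. An earlier $m$ lowers the price of round $r$ to $1/s_{r-1}^2$. Errors in directions of high curvature are removed by later steps, while errors in flat directions hardly change the gradient.

**Remark 1.2: unbounded heterogeneity.** The second term in (6) accounts for the growth of client disagreement away from $x^*$. For the schedule below, $144V_1\le1$.

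### 3.4 A Geometric Schedule for $K_r$

The weights in $U_2$ suggest spending a fixed fraction of the remaining time in each round. Given budgets $R$ and $T$, let

$$
\ell=1+\log(1+\eta LT),\qquad\rho=\frac\ell R,\qquad K_r=\min\Big\{n_{r-1},\Big\lceil\rho\Big(n_{r-1}+\frac1{\eta L}\Big)\Big\rceil\Big\}.\tag{7}
$$

Here $n_0=T$ and $n_r=n_{r-1}-K_r$, and training stops when $n_r=0$. This sequence is nonincreasing. Given $\eta$, $R$ and $T$, it requires only $L$.

**Theorem 2:** *Suppose Assumptions 1–3 hold, $\eta L\ell\le10^{-3}$, $R\ge10^3\ell$ and $\mu\eta T\ge1$. Then (7) uses at most $R$ rounds, and its final model $\hat x$ satisfies*

$$
\mathbb E\|\nabla F(\hat x)\|^2\lesssim L^2D^2e^{-\mu\eta T/4}+Q+\kappa\rho\Big(\rho\ell+\frac{\eta L}N\Big)L(\Gamma+\eta\sigma^2)\,e^{-\theta/(64\kappa\rho)},\tag{8}
$$

*where*

$$
Q=\frac{\eta L(\sigma^2+\zeta^2)}N+\rho\ell\Big(\frac{\zeta^2}N+\eta L\sigma^2\Big)+\kappa\rho^2\zeta^2.
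$$

**Proof:** See Appendix A.3.

**Corollary 2.1:** *Let $\Lambda\ge1$ and $\eta=4\Lambda/(\mu T)$, so that $\ell=1+\log(1+4\kappa\Lambda)$. If $T\ge4000\kappa\Lambda\ell$ and $R\ge64000\kappa\ell^2$, then*

$$
\mathbb E\|\nabla F(\hat x)\|^2\lesssim L^2D^2e^{-\Lambda}+\frac{\Lambda\kappa(\sigma^2+\zeta^2)}{NT}+\ell^2\Big(\frac{\zeta^2}{NR}+\frac{\Lambda\kappa\sigma^2}{RT}+\frac{\kappa\zeta^2}{R^2}\Big).\tag{9}
$$

**Proof:** See Appendix A.5.

**Remark 2.1: relation to other works.** A logarithmic choice of $\Lambda$ gives $\tilde O(E_{\rm comp}+E_{\rm comm})$. The terms for client sampling, noise-induced drift and heterogeneity-induced drift each improve by $\kappa$. The gain is in the gradient norm, the criterion of (1). Dividing these three terms by $2\mu$ returns the known terms for the objective error.

### 3.5 Optimality of the Schedule

Fix $N$, $\eta$ and a schedule. Let $\mathcal E$ be the supremum of $\mathbb E\|\nabla F(x_R)\|^2$ over all problems satisfying Assumptions 1–3 whose variance, heterogeneity gap and initial distance are at most $\sigma^2$, $\Gamma$ and $D$. Define

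$$
\Phi(M,\lambda)=\frac{\eta L(\sigma^2+L\Gamma)}N+\frac LM\Big(\frac\Gamma N+\eta\sigma^2\Big)+\frac{L^2(\Gamma+\eta\sigma^2)}{\lambda M}\Big(\frac1M+\frac{\eta L}N\Big).\tag{10}
$$

**Theorem 3:** *Let $\kappa\ge2$ and $\eta\le1/(4L)$, and take any schedule.*

*(i) If $\mu\eta T\le1$, then $\mathcal E\gtrsim\mu^2D^2$.*

*(ii) Let $\lambda\in[\mu,L/2]$ and $\lambda\eta T\ge1$. Suppose that the last $\lceil1/(\eta\lambda)\rceil$ steps belong to at most $M$ rounds. Then*

$$
\mathcal E\gtrsim\frac{\eta L(\sigma^2+L\Gamma)}N+\frac{L\Gamma}{NM}.\tag{11}
$$

*(iii) If, in addition to the hypotheses of (ii), $8\lambda\eta M\le1$, then $\mathcal E\gtrsim\Phi(M,\lambda)$.*

**Proof:** See Appendix A.4.

**Corollary 3.1:** *Assume the conditions of Theorem 2, $\kappa\ge2$ and $8\mu\eta R\le1$. The minimum of $\mathcal E$ over all schedules with $T$ steps and at most $R$ rounds satisfies*

$$
\Phi(R,\mu)\lesssim\min\mathcal E\lesssim\ell^3\,\Phi(R,\mu)+L^2D^2e^{-\mu\eta T/4}.
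$$

*Schedule (7) achieves the upper bound.*

**Proof:** See Appendix A.5.

**Remark 3.1: the condition on $R$.** If $8\mu\eta R>1$, averaging after every step exceeds the round budget by a factor of at most $8\mu\eta T$. This is logarithmic at the learning rate of Corollary 2.1. Corollary 3.1 thus treats the range in which local steps save substantial communication.

## 4 Comparison of Schedules

We now compare worst-case guarantees when the learning rate can also be tuned. In this section $\kappa\ge2$, $\eta\le1/(4L)$, and (2) is evaluated at $\zeta^2=2L\Gamma$.

Call a schedule *flat* if $K_r\ge T/(3R)$ for all $r$. Fixed $K$ is flat. So is the schedule $K_r=\lceil K_0r^{-1/3}\rceil$ of [2], since $T\le R+\frac32K_0R^{2/3}\le\frac52RK_R$.

### 4.1 Error for a Given Budget

**Corollary 3.2:** *(a) For every schedule and every $\eta$,*

$$
\mathcal E\gtrsim\min\Big\{\mu^2D^2,\ \frac{\kappa(\sigma^2+L\Gamma)}{NR},\ E_{\rm comp}+E_{\rm comm}\Big\}.
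$$

*(b) For every flat schedule with $R\ge\kappa$ and $T\ge48R$, and every $\eta$,*

$$
\mathcal E\gtrsim\min\{\mu^2D^2,\ E_{\rm comp}+\kappa E_{\rm comm}\}.
$$

*Part (b) also holds for the worst case of $\min_{0\le r\le R}\mathbb E\|\nabla F(x_r)\|^2$.*

**Proof:** See Appendix A.5.

The first term in (a) corresponds to barely moving from $x_0$. The second corresponds to giving up local steps and taking one step per round. Table 1 summarises the remaining regime.

**Table 1.** Squared gradient norm, omitting logarithms and initial terms.

| Schedule | Upper bound | Lower bound |
|---|---|---|
| Fixed $K$ | $E_{\rm comp}+\kappa E_{\rm comm}$ (Section 2.1) | $E_{\rm comp}+\kappa E_{\rm comm}$ (Corollary 3.2(b)) |
| Cube-root decay | (1) | $E_{\rm comp}+\kappa E_{\rm comm}$ (Corollary 3.2(b)) |
| Geometric decay | $E_{\rm comp}+E_{\rm comm}$ (Corollary 2.1) | $E_{\rm comp}+E_{\rm comm}$ (Corollary 3.2(a), all schedules) |

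### 4.2 Runtime for a Given Error

**Corollary 3.3:** *There is an absolute $c_0>0$ such that the following holds for $0<\epsilon^2\le c_0\min\{\mu^2D^2,\mu\Gamma/N^2\}$. Any learning rate and schedule with $\mathcal E\le\epsilon^2$ have*

$$
W\gtrsim\frac{wL\Gamma+\beta\kappa(\sigma^2+L\Gamma)}{N\epsilon^2},
$$

*and (7) attains this up to logarithmic factors. For flat schedules, the lower bound holds with $\kappa w$ in place of $w$.*

**Proof:** See Appendix A.5.

Up to logarithms, geometric decay therefore minimises communication and computation simultaneously in this range. It needs $\kappa$ times fewer rounds than any flat schedule.

## 5 Conclusion

Decaying the number of local steps has a provable benefit. Up to logarithms, it divides the round-dependent part of FedAvg's squared gradient norm by the condition number, and geometric decay is optimal among all schedules. Our lower bounds concern predetermined schedules and unaveraged global models. The exact logarithmic factors, and rules that adapt $K_r$ to observed losses, are not settled here.

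## Appendix A: Proof of Theorems

### A.1 Key Lemmas

Write $\delta(y)=F(y)-F^*$. A *GD sequence* is one satisfying $y_{k+1}=y_k-\eta\nabla F(y_k)$. Throughout, $\eta\le1/(4L)$. Every convex $L$-smooth $f$ satisfies [21, Theorem 2.1.5]

$$
f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{12}
$$

Symmetrising gives cocoercivity: $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2/L$.

**Lemma 1:** *Let a short round of $K$ steps take a fixed point $x$ to $x^+$, with $h,q$ as in (4). For any fixed GD sequence $(y_k)$,*

$$
\mathbb E\|x^+-y_K\|^2\le\Big(1-\frac{\mu h}4\Big)\|x-y_0\|^2+3qh(Z+\eta\sigma^2),\qquad Z=\eta\sum_{k<K}\big(2\zeta^2+4L\delta(y_k)\big).
$$

**Proof:** Consider one random client $c$, with local iterates $z_k$ and gradient noise $\xi_k$. Put

$$
u_k=z_k-y_k,\qquad a_k=\nabla f_c(z_k)-\nabla f_c(y_k),\qquad b_k=\nabla f_c(y_k)-\nabla F(y_k).
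$$

Then $\Delta_k:=u_0-u_k=\eta\sum_{i<k}(a_i+b_i+\xi_i)$. We have $\mathbb Eb_k=0$. Applying (12) between $y_k$ and $x^*$ and averaging over $c$ gives

$$
\mathbb E\|b_k\|^2\le\mathbb E\|\nabla f_c(y_k)\|^2\le2\zeta^2+4L\delta(y_k).
$$

Let $A=\eta\sum_{k<K}\mathbb E\|a_k\|^2$. By Cauchy–Schwarz and the orthogonality of the martingale differences $\xi_i$,

$$
\mathbb E\|\Delta_k\|^2\le3\eta k(A+Z+\eta\sigma^2),\qquad k\le K.\tag{13}
$$

Averaging $N$ draws preserves the mean and divides the variance by at least $N$. Also $\mathbb E\Delta_K=\eta\sum_k\mathbb Ea_k$, so $\|\mathbb E\Delta_K\|^2\le hA$. Hence

$$
\mathbb E\|x^+-y_K\|^2\le\|u_0\|^2-2\eta\sum_{k<K}\mathbb E\langle a_k,u_0\rangle+hA+\frac1N\mathbb E\|\Delta_K\|^2.
$$

Cocoercivity and strong convexity give $2\langle a_k,u_k\rangle\ge\frac3{2L}\|a_k\|^2+\frac\mu2\|u_k\|^2$. Moreover, $2\langle a_k,\Delta_k\rangle\ge-\|a_k\|^2/L-L\|\Delta_k\|^2$ and $\|u_k\|^2\ge\frac12\|u_0\|^2-\|\Delta_k\|^2$. Together these yield

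$$
2\langle a_k,u_0\rangle\ge\frac1{2L}\|a_k\|^2+\frac\mu4\|u_0\|^2-\frac{3L}2\|\Delta_k\|^2.
$$

Using (13) and $\sum_{k<K}\eta^2k=h(h-\eta)/2$, we obtain

$$
\mathbb E\|x^+-y_K\|^2\le\Big(1-\frac{\mu h}4\Big)\|u_0\|^2-\Big(\frac1{2L}-h-3qh\Big)A+3qh(Z+\eta\sigma^2).
$$

The bracket multiplying $A$ is positive because $q\le2$ and $Lh\le\theta$. ∎

**Lemma 2:** *For every schedule and every $r$, $\mathbb E\|x_r-x^*\|^2\le6B_r$.*

**Proof:** We use induction on $r$. For a short round, apply Lemma 1 conditionally on the past, with $y_k\equiv x^*$.

For a long round, strong convexity and $\|\nabla f_c\|^2\le2L(f_c-f_c^*)$ give, conditionally on $c$ and $z_k$,

$$
\begin{aligned}
\mathbb E\|z_{k+1}-x^*\|^2&\le(1-\eta\mu)\|z_k-x^*\|^2-2\eta\big(f_c(z_k)-f_c(x^*)\big)+2L\eta^2\big(f_c(z_k)-f_c^*\big)+\eta^2\sigma_c^2\\
&\le(1-\eta\mu)\|z_k-x^*\|^2+2\eta\big(f_c(x^*)-f_c^*\big)+\eta^2\sigma_c^2.
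\end{aligned}
$$

Iterate, average over $c$, and use $\eta\sum_{k<K_r}(1-\eta\mu)^k\le\min\{h_r,1/\mu\}$. Convexity of the squared norm passes the bound to the server average. ∎

**Lemma 3:** *Along a GD sequence, $\|\nabla F(y_k)\|$ and $\delta(y_k)$ are nonincreasing. For any point $v$ and $t=\eta n>0$,*

$$
\|\nabla F(y_n)\|^2\le\|\nabla F(v)\|^2+\frac{\|y_0-v\|^2}{t^2},\qquad\delta(y_n)\le\delta(v)+\frac{\|y_0-v\|^2}{2t},\tag{14}
$$

$$
\eta\sum_{k<n}\big[\delta(y_k)-2\delta(v)\big]_+\le\|y_0-v\|^2.\tag{15}
$$

**Proof:** Let $g_k=\nabla F(y_k)$. Cocoercivity gives

$$
\|g_{k+1}\|^2-\|g_k\|^2\le\Big(1-\frac2{\eta L}\Big)\|g_{k+1}-g_k\|^2\le0.
$$

From (12) and from convexity, respectively,

$$
F(y_{k+1})-F(y_k)\le-\frac\eta2\big(\|g_k\|^2+\|g_{k+1}\|^2\big),
$$

$$
\|y_{k+1}-v\|^2-\|y_k-v\|^2\le-2\eta\big(F(y_k)-F(v)\big)+\eta^2\|g_k\|^2.\tag{16}
$$

With $t_k=\eta k$, define

$$
P_k=t_k^2\|g_k\|^2+2t_k\big(F(y_k)-F(v)\big)+\|y_k-v\|^2.
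$$

The preceding inequalities give $P_{k+1}-P_k\le t_kt_{k+1}(\|g_{k+1}\|^2-\|g_k\|^2)\le0$. Thus $P_n\le\|y_0-v\|^2$, which proves the second part of (14). The first follows because

$$
2t\big(F(y_n)-F(v)\big)+\|y_n-v\|^2\ge2t\langle\nabla F(v),y_n-v\rangle+\|y_n-v\|^2\ge-t^2\|\nabla F(v)\|^2.
$$

Finally, $\eta\|g_k\|^2\le\delta(y_k)$, so the right side of (16) is at most $-\eta(\delta(y_k)-2\delta(v))$. The indices with $\delta(y_k)>2\delta(v)$ form an initial segment. Summing (16) over them proves (15). ∎

### A.2 Proof of Theorem 1

If $m=R$, use smoothness and Lemma 2. Assume from now on that $m<R$.

*Blocks.* Set $r_0=m$ and write $S_j=s_{r_j}$. Given $r_{j-1}<R$, let $r_j$ be the first later index $r$ for which $s_r\le S_{j-1}/2$ or $r=R$. Stop at $r_J=R$. Block $I_j$ consists of the rounds $r_{j-1}<r\le r_j$.

A short round has $s_r\ge(1-\theta)s_{r-1}$, and $s_{r_j-1}>S_{j-1}/2$. Therefore

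$$
S_j\ge S_{j-1}/3\ge s_{r-1}/3\qquad(r\in I_j).\tag{17}
$$

For $j<J$, the block also has duration $\sum_{r\in I_j}h_r\ge S_{j-1}/2$.

In block $j$, compare FedAvg with the GD sequence that starts at $x_{r_{j-1}}$ and takes the same number of steps. Call its endpoint $v_j$, and set $v_0=x^*$. Define

$$
d_j=\mathbb E\|x_{r_j}-v_j\|^2,\qquad Y_j=\sum_{i=0}^j\frac{d_i}{S_i},\qquad X=\sum_{j=0}^J\frac{d_j}{S_j^2}.
$$

Lemma 2 gives $d_0\le6B_m$.

*Gradients at the comparison points.* Apply (14) in each block $j<J$ with $v=v_{j-1}$, and add the inequalities. Since $\nabla F(v_0)=0$ and $\delta(v_0)=0$,

$$
\mathbb E\|\nabla F(v_{J-1})\|^2\le4\sum_{j=0}^{J-2}\frac{d_j}{S_j^2},\qquad\mathbb E\,\delta(v_{j-1})\le Y_{j-1}\quad(1\le j\le J).
$$

In the last block, monotonicity of the GD gradient norm and smoothness give

$$
\|\nabla F(x_R)\|\le\|\nabla F(v_{J-1})\|+L\|x_{r_{J-1}}-v_{J-1}\|+L\|x_R-v_J\|.
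$$

As $L=1/S_J\le3/S_{J-1}$, it follows that

$$
\mathbb E\|\nabla F(x_R)\|^2\le27X.\tag{18}
$$

*Error within a block.* The comparison sequence is determined at the start of its block. We may therefore apply Lemma 1 conditionally to each round of the block, starting from distance zero. In $Z$, use

$$
\delta(y_k)\le2\delta(v_{j-1})+[\delta(y_k)-2\delta(v_{j-1})]_+.
$$

Sum the positive parts over the block by (15), noting that $Lq_rh_r\le2\theta$. This gives

$$
d_j\le6\sum_{r\in I_j}\nu_r+A_jY_{j-1}+24\theta d_{j-1},\qquad A_j=24L\sum_{r\in I_j}q_rh_r^2.\tag{19}
$$

*Summation.* Divide (19) by $S_j$, sum, and use (17):

$$
Y_j\le18U_1+\sum_{i=1}^j\frac{A_i}{S_i}Y_{i-1}+72\theta Y_j,\qquad\sum_{i=1}^J\frac{A_i}{S_i}\le72V_1.
$$

Since $72\theta<1/2$, induction gives $Y_j\le36U_1\prod_{i=1}^j(1+2A_i/S_i)$. In particular $Y_J\le36U_1e^{144V_1}$.

Dividing (19) by $S_j^2$ instead and summing gives

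$$
X\le54U_2+216V_2Y_J+216\theta X.
$$

Since $216\theta<1/2$, this and (18) prove (6). ∎

### A.3 Proof of Theorem 2

*The schedule.* The hypotheses say that $\eta L\ell\le\theta/2$ and $\rho\le\theta/2$. Every round satisfies $h_r\le\eta+\rho s_{r-1}\le\theta s_{r-1}$, and so $s_r\ge s_{r-1}/2$. Every round but the last satisfies $h_r\ge\rho s_{r-1}$. If steps remained after $R$ rounds, we would have $1/L<s_R\le e^{-\ell}s_0<1/L$, which is impossible.

Because $K(K-1)\le2(K-1)^2$ for integers $K\ge1$,

$$
q_r\le\frac1N+L\rho s_{r-1},\qquad q_rh_r\le\frac{\eta+\rho s_{r-1}}N+2L\rho^2s_{r-1}^2.\tag{20}
$$

Let $\tau=\min\{1/\mu,\theta/(2L\rho)\}$, so that $1/L\le\tau<s_0$. Let $m$ be the first index with $s_m\le\tau$. Then $s_m\ge\tau/2$, and all later rounds are short. Put $\ell_0=\log(L\tau)\le\min\{\ell,\log(1/\rho)\}$.

*Rounds after $m$.* Comparison with integrals gives

$$
\sum_{r>m}h_r\le\tau,\qquad\sum_{r>m}\frac{h_r}{s_{r-1}}\le\ell_0,\qquad\sum_{r>m}\frac{h_r}{s_{r-1}^2}\le L.
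$$

With (20) and $L\rho\tau\le\theta/2$, these imply

$$
V_1\le\eta L\ell+L\rho\tau+2(L\rho\tau)^2\le\frac1{144},
$$

$$
V_2\le L\Big(\frac{\eta L+\rho\ell_0}N+2L\tau\rho^2\Big)\le L\Big(\frac{\eta L}N+2\rho\ell\Big).\tag{21}
$$

They also imply

$$
U_1\le\frac{2B_m}\tau+\frac{\zeta^2}L+\eta\sigma^2\Big(\frac{\ell_0}N+1\Big),\qquad U_2\le\frac{4B_m}{\tau^2}+\frac{\zeta^2V_2}L+\eta L\sigma^2\Big(\frac1N+\rho\ell\Big).
$$

The two bounds in (21), together with $L\tau\le\kappa$, show that

$$
(\zeta^2/L+\eta\sigma^2)V_2\lesssim Q.\tag{22}
$$

Furthermore, $\ell_0V_2\le L(\eta L\ell+\rho\ell_0^2+\rho\ell_0)\le L$ and $V_2\le LV_1\le L$. Theorem 1 now gives

$$
\mathbb E\|\nabla F(\hat x)\|^2\lesssim Q+\chi B_m,\qquad\chi=\frac1{\tau^2}+\frac{V_2}\tau\le2L^2.\tag{23}
$$

Since $\mu s_m\le1$, unrolling the definition of $B_m$ yields

$$
B_m\lesssim D^2e^{-\mu\eta T/4}+\sum_{r\le m}\nu_re^{-\mu s_r/4}.
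$$

The first term produces the first term of (8). We split the sum into short and long rounds.

*Short rounds up to $m$.* These satisfy $e^{-\mu s_r/4}\le2e^{-s_r/(4\tau)}$. This is immediate if $\tau=1/\mu$. Otherwise it follows from $s_r\le2\tau$: a non-final short round has $s_{r-1}\le h_r/\rho\le2\tau$, and the final round has $s_r=1/L$.

Define the polynomial

$$
b(s)=\zeta^2\Big(\frac{\eta+\rho s}N+L\rho^2s^2\Big)+\eta\sigma^2\Big(\frac1N+L\rho s\Big).
$$

For $s\in[s_r,s_{r-1}]$ we have $s_r\ge s/2$ and, by (20), $\nu_r\lesssim h_rb(s)$. The short rounds therefore contribute to $B_m$ at most a constant times

$$
\int_0^\infty b(s)e^{-s/(8\tau)}\,ds\lesssim\tau b(\tau).
$$

Now $b(\tau)/\tau\le Q$ and $b(\tau)\lesssim\zeta^2/L+\eta\sigma^2$. By (22), $\chi\tau b(\tau)\lesssim Q$.

*Long rounds.* These satisfy $L\rho s_{r-1}>\theta/2$, and hence $s_r\ge\theta/(4L\rho)$. With $z=1/(\kappa\rho)$, their part of the sum is at most

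$$
(\Gamma+\eta\sigma^2)\int_{\theta/(4L\rho)}^\infty e^{-\mu s/8}\,ds=\frac{8(\Gamma+\eta\sigma^2)}\mu e^{-\theta z/32}.
$$

From $1/\tau\lesssim L\rho(1+z)$ and (21),

$$
\chi\lesssim L^2\rho\Big(\rho\ell+\frac{\eta L}N\Big)(1+z)^2.
$$

Since $(1+z)^2e^{-\theta z/32}\lesssim e^{-\theta z/64}$, substitution in (23) produces the last term of (8). ∎

### A.4 Proof of Theorem 3

We repeatedly use $1-z\ge e^{-2z}$ for $z\in[0,1/2]$. Since $\mathcal E$ is a supremum, each term may be obtained from a different instance.

*Part (i).* Use the single noiseless objective $\mu x^2/2$ with $x_0=D$. The final gradient is $\mu D(1-\eta\mu)^T\ge e^{-2}\mu D$.

*Part (ii).* Take two equally weighted clients $Lx^2/2\pm\sqrt{2L\Gamma}\,x$, with independent gradient noise $\pm\sigma$, and let $x_0=0$. Their heterogeneity gap is $\Gamma$. Put $b=1-\eta L$ and $w_r=\sum_{t=n_r}^{n_{r-1}-1}\eta Lb^t$. The dynamics are linear, and independence gives

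$$
\mathbb E\,F'(x_R)^2=\frac{2L\Gamma}N\sum_rw_r^2+\frac{\sigma^2}N\sum_{t<T}(\eta Lb^t)^2.
$$

As $\eta LT\ge2$, we have $\sum_rw_r^2\ge\sum_{t<T}(\eta Lb^t)^2\ge\eta L/4$. The at most $M$ rounds in the hypothesis have $\sum w_r\ge1-e^{-2}$, so Cauchy–Schwarz also gives $\sum_rw_r^2\ge1/(2M)$. This proves (11).

*Part (iii): notation.* Let

$$
n=\Big\lceil\frac1{\eta\lambda}\Big\rceil,\quad\alpha=1-\eta\lambda,\quad\gamma_k=\alpha^k-b^k\ge0,\quad\omega=\min\Big\{1,\frac L{\lambda M}\Big\},\quad t_r=\min\{1,\eta LK_r\}.
$$

We have $1\le\eta\lambda n\le9/8$, $\alpha^n\gtrsim1$ and $b/\alpha\le1-\eta L/2$. Consequently

$$
\gamma_k\gtrsim\min\{1,\eta Lk\}\qquad(0\le k\le n).\tag{24}
$$

Call the last $n$ steps the *window*, and let $k_r$ be the number of window steps in round $r$. Call the round *heavy* if $k_r\ge n/(4M)$. A heavy round has $k_r\ge2$ and $\min\{1,\eta Lk_r\}\ge\omega/4$. The other rounds contain at most $n/4$ window steps in total.

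*The instances.* Work in $\mathbb R^2$ with coordinates $(u,v)$, starting at the origin. For $p\in[\lambda/L,1/2]$, take three clients:

$$
f_\pm=\frac\lambda2(u^2+v^2)+\frac{L-\lambda}4(u\pm v)^2+\frac gp(u\pm v),\qquad f_0=\varphi(u)+\frac L2v^2.
$$

The clients $f_\pm$ have weight $p/2$ each and exact gradients. Client $f_0$ has weight $1-p$. We use two versions, each with a length scale $a\ge0$.

- **Instance H.** Take $g=\sqrt{\lambda\Gamma/2}$ and $\varphi(u)=\lambda u^2/2-gu/(1-p)$, with no noise. Set $a=\omega g/\lambda$. The heterogeneity gap is $g^2/(pL)+g^2/(2(1-p)\lambda)\le\Gamma$.
- **Instance S.** Take $g=0$ and $\varphi(u)=\lambda u^2/2+(L-\lambda)\min\{u,0\}^2/2$. Set $a^2=\omega\eta\sigma^2/(4\lambda)$ and $\pi=\eta\lambda/\omega\le1/8$. The first gradient coordinate of $f_0$ has independent additive noise, equal to $\pm2a/\eta$ with probability $\pi/2$ each and to zero otherwise. Its variance is $\sigma^2$, and the gap is zero.

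In both versions all curvatures lie in $[\lambda,L]$, the origin minimises $F$, and

$$
|\partial_uF|\ge pL|u|/2,\qquad|\partial_vF|\ge L|v|/2.\tag{25}
$$

Diagonalising in the coordinates $u\pm v$ shows that $K$ steps on $f_\pm$ return

$$
u'=\frac{\alpha^K+b^K}2u\mp\frac{\gamma_K}2v-\frac{g\eta}p\sum_{i<K}b^i,\qquad v'=\frac{\alpha^K+b^K}2v\mp\Big(\frac{\gamma_K}2u+\frac{g\eta}p\sum_{i<K}b^i\Big).\tag{26}
$$

*The mean after one round.* Write $x_r=(u_r,v_r)$. The signs in (26) cancel in expectation, so the conditional mean of $u_r$ is a function $\Psi_r(u_{r-1})$. Put $\psi_r=\alpha^{K_r}-p\gamma_{K_r}/2$. Since $b^{K_r}\ge\alpha^{K_r}(1-t_r)$, we have

$$
\alpha^{K_r}(1-pt_r)\le\psi_r\le1.
$$

We claim that $\Psi_r$ is convex and nondecreasing, and that for an absolute $c_1\in(0,1]$,

$$
\Psi_r(u)\ge\psi_ru+c_1a\frac{k_r}n\mathbf 1\{r\text{ is heavy}\}\qquad(0\le u\le a).\tag{27}
$$

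In Instance H, $\Psi_r(u)=\psi_ru+g\eta\sum_{i<K_r}\gamma_i$. For a heavy round, keep the terms with $k_r/2\le i<k_r$. By (24) they contribute $\gtrsim g\eta k_r\omega\ge ak_r/n$, as required.

In Instance S, a step on $f_0$ maps $u$ to $\max\{\alpha u,bu\}$ and then adds a jump in $\{0,\pm2a\}$. The local output is therefore convex and nondecreasing jointly in the starting point and the jumps. In particular, $\Psi_r$ is convex and nondecreasing.

Write $k=k_r$. Condition on the time and sign of the first nonzero jump among the last $k$ steps of the round, or on its absence. Every other jump has conditional mean zero. By Jensen's inequality, deleting those jumps can only lower the expected output.

Suppose the retained jump occurs at the $j$-th of these steps, which has probability $\pi(1-\pi)^{j-1}$. It is added to a position $z\in[0,a]$, and $i=k-j$ steps remain. The output, averaged over the sign, is

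$$
\tfrac12\alpha^i(z+2a)+\tfrac12b^i(z-2a)=\alpha^iz+\tfrac12\gamma_i(2a-z)\ge\alpha^{K_r}u+\tfrac a2\gamma_i.
$$

With no jump, the output is $\alpha^{K_r}u$. For a heavy round, keep the times $j\le\lfloor k/2\rfloor$ and use (24). The expected excess over $\alpha^{K_r}u$ is then

$$
\gtrsim a\min\{1,\pi k\}\min\{1,\eta Lk\}.
$$

If $\pi k\le1$, the product of the minima is at least $\pi k\omega/4\ge k/(4n)$. Otherwise it equals $\min\{1,\eta Lk\}\ge k/n$. Since $f_0$ has weight at least $1/2$, (27) follows.

*The mean after many rounds.* Start a sequence at zero and update it by the right side of (27). It stays in $[0,a]$, because $\psi_r\le1$ and $\sum_rk_r=n$. Jensen's inequality gives $\mathbb Eu_r\ge\Psi_r(\mathbb Eu_{r-1})$, so by monotonicity and induction $\mathbb Eu_r$ dominates this sequence.

All rounds after a heavy round lie inside the window. Unrolling and using $\alpha^n\gtrsim1$ therefore gives

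$$
\mathbb Eu_r\gtrsim a\sum_{\substack{j\le r\\ j\text{ heavy}}}\frac{k_j}n\exp\Big(-2p\sum_{i=j+1}^Rt_i\Big).\tag{28}
$$

Choose $p=\max\{\lambda/L,1/(2M)\}$. The inner sum in (28) is at most $\min\{M,2L/\lambda\}$, so the exponent is at least $-4$. If $n_r\le n/2$, the heavy rounds up to $r$ contain at least $n/4$ window steps. Thus

$$
\mathbb Eu_r\gtrsim a\qquad\text{whenever }n_r\le n/2.\tag{29}
$$

By (25), $\mathcal E\gtrsim p^2L^2a^2$, and $pL\ge L/(2M\omega)$. Instances H and S give, respectively,

$$
\mathcal E\gtrsim\frac{L^2\Gamma}{\lambda M^2},\qquad\mathcal E\gtrsim\frac{L^2\eta\sigma^2}{\lambda M^2\omega}=\eta\sigma^2\max\Big\{\frac{L^2}{\lambda M^2},\frac LM\Big\}.
$$

*The remaining term.* It remains to prove

$$
\mathcal E\gtrsim\frac{L^2(\Gamma+\eta\sigma^2)}{\lambda M}\cdot\frac{\eta L}N.\tag{30}
$$

If $L/\lambda\le8M$, this follows from (11). Otherwise $\omega=1$, and one of the two instances has $a^2\gtrsim(\Gamma+\eta\sigma^2)/\lambda$. Use that instance. Let $n'=\lceil1/(\eta L)\rceil\le n/4$, and let $j$ be the round with $n_j<n'\le n_{j-1}$.

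Suppose first that $n_{j-1}>n/2$. Then $k_j\ge n/4$, so round $j$ is heavy, and $\sum_{i>j}t_i\le\eta Ln_j\le1$. Taking $p=1/2$ in (28) and (25) gives $\mathcal E\gtrsim L^2a^2$, which implies (30).

Suppose instead that $n_{j-1}\le n/2$, and keep $p=1/(2M)$. The conditional mean of $v_r$ is $v_{r-1}$ times a factor of at least $b^{K_r}$. The random sign in (26) makes its conditional variance at least

$$
\frac pN\Big(\frac{\gamma_{K_r}}2u_{r-1}+\frac{g\eta}p\sum_{i<K_r}b^i\Big)^2.
$$

For $r\ge j$ we have $K_r\le n_{r-1}\le n/2$. Jensen's inequality, $g\ge0$, (24) and (29) therefore give

$$
\mathbb Ev_r^2-b^{2K_r}\mathbb Ev_{r-1}^2\gtrsim pa^2t_r^2/N.
$$

For these rounds, $b^{2n_r}\ge e^{-4}$, $t_r\ge\eta L$ and $\sum_{r\ge j}t_r\ge1$. Hence $\mathbb Ev_R^2\gtrsim pa^2\eta L/N$, and (25) gives (30). Every term of (10) has now been obtained. ∎

### A.5 Proof of the Corollaries

*Corollary 2.1.* The hypotheses imply those of Theorem 2. They also give $\kappa\rho\le1$ and $e^{-\theta/(64\kappa\rho)}\le e^{-2\ell}\le1/(\kappa\ell)$. Since $L\Gamma\le\kappa\zeta^2$, the last term of (8) is at most

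$$
\kappa\rho\Big(\rho+\frac{\eta L}N\Big)(\zeta^2+\eta L\sigma^2)\lesssim Q.
$$

Substituting $\eta L=4\kappa\Lambda/T$ and $\rho=\ell/R$ proves (9). ∎

*Corollary 3.1.* The lower bound is Theorem 3(iii) with $\lambda=\mu$ and $M=R$. For the upper bound, insert $\zeta^2\le2L\Gamma$ in (8) and bound the last exponential by one. ∎

*Corollary 3.2.* By Theorem 3(i), we may assume $\mu\eta T>1$, so that $\eta L>\kappa/T$.

For (a), take $\lambda=\mu$ and $M=R$. If $8\mu\eta R>1$, then (11) gives the second term of the minimum. Otherwise $\mathcal E\gtrsim\Phi(R,\mu)\gtrsim E_{\rm comp}+E_{\rm comm}$.

For (b), take $\lambda=L/2$ and

$$
M=\Big\lceil\frac{3R}{\eta\lambda T}\Big\rceil\le\Big\lceil\frac{6R}\kappa\Big\rceil.\tag{31}
$$

Flatness gives the hypothesis of Theorem 3(ii). Also $\eta\lambda M\le\max\{\eta\lambda,6R/T\}\le1/8$ and $M\le7R/\kappa$. Hence $\mathcal E\gtrsim\Phi(M,L/2)\gtrsim E_{\rm comp}+\kappa E_{\rm comm}$.

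Here $L/\lambda\le8M$, so the instance chosen in Appendix A.4 depends on the schedule only through $M$. Add to every client a new coordinate with objective $\mu y^2/2$, started at $y=D$. This coordinate gives $\mathbb E\|\nabla F(x_r)\|^2\gtrsim\mu^2D^2$ while at most $1/(\mu\eta)$ steps have been taken. For every later $r$, the first $r$ rounds satisfy the hypotheses of Theorem 3(iii) with the same $M$. This proves the statement about the best round. ∎

*Corollary 3.3.* For small enough $c_0$, Theorem 3(i) forces $\mu\eta T>1$. Then (11) with $M=R$ gives

$$
T\gtrsim\frac{\kappa(\sigma^2+L\Gamma)}{N\epsilon^2},\qquad R\gtrsim\frac{L\Gamma}{N\epsilon^2}.
$$

For a flat schedule, (11) also applies with $\lambda=L/2$ and $M$ from (31). It gives $M\gtrsim L\Gamma/(N\epsilon^2)\ge\kappa N/c_0$. Thus $M\ge2$ for small $c_0$, and (31) yields $R\ge\kappa M/12\gtrsim\kappa L\Gamma/(N\epsilon^2)$.

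For the upper bound, take a large absolute constant $C_0$ and apply Corollary 2.1 with

$$
\Lambda=\log\frac{C_0L^2D^2}{\epsilon^2},\qquad T=\Big\lceil\frac{C_0\Lambda\ell\kappa(\sigma^2+L\Gamma)}{N\epsilon^2}\Big\rceil,\qquad R=\Big\lceil\frac{C_0\ell^2L\Gamma}{N\epsilon^2}\Big\rceil.
$$

Since $L\Gamma/(N\epsilon^2)\ge\kappa N$, its hypotheses hold and $R\ge\ell^2\kappa N$. Every term of (9) is then $\lesssim\epsilon^2/C_0$. Substitution in (3) completes the proof. ∎
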